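# Approximation Schemes for Finite Adaptability via Larger Polyhedral Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust $K$-adaptability, $K$ responses are prepared in advance and one is selected once the uncertainty is observed. With uncertain constraints, the problem is NP-hard already for $K=2$, and scalable partition methods carry no guarantee relative to its optimal value. We obtain such guarantees by letting the computed policy use more than $K$ responses. Consider a two-stage linear problem with continuous recourse and $m$ uncertain constraints, in which every coefficient may be uncertain. We show that a single linear program produces both a polyhedral partition and its responses, and matches the optimal $K$-adaptable solution up to a normalized error $\epsilon$ in cost and feasibility. The partition has at most $(m+1)^{\lceil (K-1)/\epsilon\rceil}$ regions, whatever the dimensions of the problem. This is a polynomial-time approximation scheme for every fixed $K$. A second program gives a quasi-polynomial scheme when $K$ grows. For covering problems, we obtain exact feasibility and a factor $1+\epsilon$. For integer recourse with uncertain costs and right-hand sides and no first stage, polynomially many nominal solves match the optimal value with no loss, for fixed $K$. Finally, no constant number of responses suffices unless P = NP, and our running-time exponent for covering problems has optimal order under Gap-ETH.

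## 1 Introduction

Many plans must be approved, rehearsed or supplied before anyone knows the conditions under which they will be used. A planner in this position prepares a finite menu of responses and picks one when the conditions are revealed. A small menu can be much better than a single response, but it is also much harder to design.

Bertsimas and Caramanis [3] formalized this task as finite adaptability, or $K$-adaptability, and proved it NP-hard for $K=2$, even with continuous variables. The difficulty is that the responses and the parts of the uncertainty set they serve must be chosen together. Exact methods handle this coupling with bilinear or mixed-integer formulations [3, 14, 28]. Partition methods scale further by constructing regions heuristically and then optimizing one response per region [4, 24].

Rezaei, Wei and Han [25] recently developed the second approach into a general framework of polyhedral policies. Their premise is that a larger menu, computed approximately, can beat a smaller menu computed exactly, and their experiments support it under constraint uncertainty. It has not been proved. Their convergence bound needs a number of regions exponential in the uncertainty dimension, and their joint formulation of partition and responses is bilinear. They also point out that their algorithm, like earlier partition methods, lacks an approximation guarantee for finite $K$.

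This paper proves a worst-case form of that premise. We keep the optimal $K$-adaptable value $z_K$ as the benchmark and allow the algorithm a larger menu. There are three contributions.

The first concerns the general linear model with continuous recourse, including first-stage decisions and an uncertain recourse matrix. We give one linear program that chooses a polyhedral partition together with its responses and comes within $\epsilon$ of $z_K$ (Theorem 1). Its size is polynomial for fixed $K$ and $\epsilon$. A second program reduces the dependence on $K$ in the exponent from linear to logarithmic (Theorem 2). To our knowledge, these are the first approximation schemes relative to $z_K$ under constraint uncertainty in unrestricted dimension.

The second concerns right-hand-side uncertainty, where no constraint violation is needed. For covering problems, we compute a decision tree policy of cost at most $(1+\epsilon)z_K$ (Theorem 3). For integer recourse without a first stage, we compute a policy of cost at most $z_K$ using only a solver for the nominal problem (Theorem 4).

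The third is a pair of lower bounds. The problem stays NP-hard if the algorithm is limited to any constant number of responses (Theorem 5). Under Gap-ETH, the running-time exponent must be at least of order $\epsilon^{-1}\log K$ when $K\ge\epsilon^{-2}$ (Theorem 6). Theorem 3 attains this order.

### 1.1 Literature Review

**Table 1.** Polynomial-time guarantees for robust finite adaptability.

| Reference | Uncertainty | Recourse | Held fixed | Responses | Cost at most |
|---|---|---|---|---|---|
| Subramanyam et al. [28] | Objective | Continuous | Nothing | $K$ | $z_K$ |
| Buchheim and Kurtz [7] | Objective | Binary† | Nothing | Dimension $+\,1$ | $z_K$ |
| Kedad-Sidhoum et al. [16] | RHS | Continuous | $K\le3$, number of vertices | $K$ | $z_K$ |
| Cardinal et al. [8] | General | Continuous | $K$, all dimensions | $K$ | $z_K$ |
| Theorem 1 | General | Continuous | $K,\epsilon$ | $(m+1)^{O(K/\epsilon)}$ | $z_K+\epsilon$ ‡ |
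| Theorem 3 | RHS, covering | Continuous | $K,\epsilon$ | $(m+1)^{O(\epsilon^{-1}\log K)}$ | $(1+\epsilon)z_K$ |
| Theorem 4 | Objective, RHS | Integer† | $K$ | $(n+1)(m+1)^{K-1}$ | $z_K$ |

*Notes.* Here $n$ is the uncertainty dimension, and vertices are those of the uncertainty set. † No first stage, and a nominal oracle is assumed. ‡ Normalized constraints may be violated by $\epsilon$; see Corollary 1.

Objective uncertainty is the better understood case. A number of responses linear in the dimension attains the fully adjustable value [14], such responses can be computed with a nominal oracle [7], and smaller menus have approximation guarantees [17].

Under constraint uncertainty, the known polynomial algorithms fix the number of vertices of the uncertainty set [16] or all dimensions [8]. Other results compare finite menus with the fully adjustable value. The resulting menu sizes can be exponential in the dimension [18, 25], and polynomial menus can be little better than static ones [12]. This is why we use $z_K$ as the benchmark. Poss et al. [23] classify the exact decision problems. With continuous variables and fixed recourse, the fully adjustable problem is coNP-complete, and $K$-adaptability is NP-hard for every $K\ge2$. Our results place a tractable problem between these two, up to the stated tolerance.

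Several ideas come from learning theory. Pitt and Valiant [22] showed that a hard learning problem can become easy when the output class is enlarged. The proof of Theorem 1 is an approachability argument in the spirit of Blackwell [6]. Online learning has been applied to static robust optimization [2], with bounds that depend on the diameter of the uncertainty set; our potential function is instead built from the benchmark menu. Theorem 2 uses leave-one-out prediction [15], symmetrization [26] and sparse mixed strategies [19]. Theorem 3 uses a halving argument [20]. The recursion in Theorem 4 resembles the tree learning algorithm of Ehrenfeucht and Haussler [11]. Grouping clauses into large blocks, as in Theorem 6, is a standard device [1].

Section 2 sets up the problem, and Section 3 treats the general linear model. Section 4 turns to right-hand-side uncertainty, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in Appendix A. We write $[q]=\{1,\dots,q\}$, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $\mathbf 1$ for the all-ones vector.

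## 2 Finite Adaptability as a Benchmark

Let $\Xi=\{\xi\in\mathbb R^n: B\xi\le b\}$ be a nonempty polytope. A first-stage decision $x$ and a response $y$ must satisfy $(x,y)\in\mathcal Z$, where $\mathcal Z$ is a polyhedron, except in Section 4.2. The cost $g_0(x,y,\xi)$ and the constraint functions $g_1,\dots,g_m$ are *biaffine*: they are affine in $(x,y)$ for fixed $\xi$, and affine in $\xi$ for fixed $(x,y)$. The $K$-adaptability problem is

$$
z_K:=\inf_{\substack{x,\,y^1,\dots,y^K\\ (x,y^k)\in\mathcal Z}}\ \sup_{\xi\in\Xi}\ \min_{k\in[K]}\bigl\{g_0(x,y^k,\xi): g_j(x,y^k,\xi)\le0\ \ \forall j\in[m]\bigr\},\tag{1}
$$

with $\min\emptyset=+\infty$. The regions assigned to the $K$ responses may have any shape.

All data are rational, with total encoding length $L$, which includes that of the accuracy $\epsilon\in(0,1]$. We assume throughout that $m\ge1$, $K\ge2$ and $z_K<\infty$.

**Definition 1.** A *menu* consists of one decision $x$ and finitely many responses $y$ with $(x,y)\in\mathcal Z$. It has *cost bound $\hat z$ at tolerance $\epsilon$* if, for every $\xi\in\Xi$, one of its responses satisfies

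$$g_0(x,y,\xi)\le\hat z,\qquad g_j(x,y,\xi)\le\epsilon\quad\forall j\in[m].$$

We say that this response *serves* $\xi$. A *$(K,\epsilon)$-solution* is a menu of any size, together with a cost bound $\hat z\le z_K+\epsilon$ at tolerance $\epsilon$.

A menu is *feasible* if it has a finite cost bound at tolerance $0$. Following [25], a *polyhedral policy* is a menu with a partition of $\Xi$ into polytopes, each served by a single response. The polytopes may overlap on their boundaries.

An additive error needs a scale. In Section 3, we measure it relative to the range of each function.

**Assumption 1.** On $\mathcal Z\times\Xi$, we have $0\le g_0\le1$ and $|g_j|\le1$ for all $j\in[m]$.

If $\mathcal Z$ is bounded, this can be arranged by shifting the cost and scaling each function.

## 3 Finite Adaptability by Linear Programming

Let $J=\{0,1,\dots,m\}$. For a cost variable $z$, define

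$$G_0(y,\xi):=g_0(x,y,\xi)-z,\qquad G_j(y,\xi):=g_j(x,y,\xi)\quad(j\in[m]),$$

where the dependence on $(x,z)$ is suppressed. If $z\in[0,1]$, Assumption 1 gives $|G_j|\le1$ for all $j\in J$.

### 3.1 Polyhedral Policies from a Single Linear Program

We let the responses themselves define the partition. Fix a depth $T$, and introduce a response $y_S$ for each sequence $S$ of fewer than $T$ indices from $J$.

**Definition 2 (Violation Tree Partition Scheme).** Given $\xi$, start with the empty sequence $S$. If $G_j(y_S,\xi)\le\epsilon$ for all $j\in J$, stop and select $y_S$. Otherwise, append to $S$ the smallest $j$ with $G_j(y_S,\xi)>\epsilon$, and repeat. The procedure fails if $S$ reaches length $T$.

Every test is affine in $\xi$, so this is a decision tree with hyperplane splits. To exclude failure, we bound the average of the tested functions along every path:

$$
\begin{aligned}
\min_{x,\,(y_S),\,z\in[0,1]}\quad & z\\
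\text{s.t.}\quad &(x,y_S)\in\mathcal Z &&\forall S,\\
&\frac1T\sum_{i=1}^T G_{j_i}\bigl(y_{(j_1,\dots,j_{i-1})},\xi\bigr)\le\epsilon &&\forall (j_1,\dots,j_T)\in J^T,\ \xi\in\Xi.
\end{aligned}\tag{2}
$$

Each path constraint is imposed over the fixed set $\Xi$. Its left side equals $\langle Q,\xi\rangle+q$, where $Q$ and $q$ are affine in the decision variables. By linear programming duality, it holds if and only if

$$\exists\,\pi\ge0:\qquad B^\top\pi=Q,\qquad\langle b,\pi\rangle+q\le\epsilon.\tag{3}$$

Hence (2) is a linear program.

The piecewise dualization of [25] is bilinear because the coefficients of each split are multiplied by a dual variable. In (2), the multipliers that certify a failing path to be empty are all fixed at $1/T$. Our main theorem says that depth compensates for this restriction, at a rate that depends only on $K$.

**Theorem 1.** *Let Assumption 1 hold, and let $T=\lceil(K-1)/\epsilon\rceil$.*

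*(i) Every feasible solution of (2) defines a polyhedral policy with at most $(m+1)^T$ regions and cost bound $z+\epsilon$ at tolerance $\epsilon$.*

*(ii) Program (2) is feasible, and its optimal value is at most $z_K$.*

*Consequently, a polyhedral $(K,\epsilon)$-solution can be computed in time $(m+1)^{O(K/\epsilon)}L^{O(1)}$.*

Part (ii) rests on the following lemma. In the application, $d_k(\xi)$ is the largest violation of the $k$th benchmark response at $\xi$, and $F$ is the sum accumulated along a path.

**Lemma 1.** *Let $d_1,\dots,d_K$ be continuous convex functions on $\Xi$ with $\min_k d_k(\xi)=0$ for every $\xi\in\Xi$, and let $D=\sum_kd_k$. If $F$ is continuous and concave with $F\le D$ on $\Xi$, then there is $\lambda\in\Delta_K$ such that*

$$F+\sum_{k=1}^K\lambda_kd_k\le D\quad\text{on }\Xi.$$

Thus every node has a mixture of benchmark responses that keeps the accumulated sum below $D\le K-1$, whichever constraint is tested next. The algorithm never needs to find the benchmark.

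**Remark 1.** The proof of (ii) leaves $x$ unchanged. Integer first-stage variables are therefore allowed, in which case (2) is a mixed-integer program with no additional integer variables.

### 3.2 A Quasi-Polynomial Scheme for Large $K$

The exponent in Theorem 1 is linear in $K$. It can be reduced if we ask only for a menu, as in (1), and drop the polyhedral partition.

Introduce a response $y_S$ for each *multiset* $S$ of $2t-1$ indices from $J$. For a multiset $U=\{j_1,\dots,j_{2t}\}$, let $U-j_i$ denote $U$ with one copy of $j_i$ removed. Consider

$$
\begin{aligned}
\min_{x,\,(y_S),\,z\in[0,1]}\quad & z\\
\text{s.t.}\quad &(x,y_S)\in\mathcal Z &&\forall S,\\
&\frac1{2t}\sum_{i=1}^{2t}G_{j_i}(y_{U-j_i},\xi)\le\frac\epsilon2 &&\forall U=\{j_1,\dots,j_{2t}\},\ \xi\in\Xi.
\end{aligned}\tag{4}
$$

By (3), this is again a linear program.

**Theorem 2.** *Let Assumption 1 hold, and let $t=\lceil32\epsilon^{-2}\ln K\rceil$ and $r=\lfloor8\epsilon^{-2}\ln(m+1)\rfloor+1$.*

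*(i) For every feasible solution of (4), the decision $x$ and all averages of $r$ of the vectors $y_S$, with repetition allowed, form a menu with cost bound $z+\epsilon$ at tolerance $\epsilon$.*

*(ii) Program (4) is feasible, and its optimal value is at most $z_K$.*

*Consequently, the first-stage decision and cost bound of a $(K,\epsilon)$-solution can be computed in time $(m+1)^{O(\epsilon^{-2}\log K)}L^{O(1)}$. Its responses can be listed in time $(m+1)^{O(\epsilon^{-4}\log K\,\log(m+1))}L^{O(1)}$.*

### 3.3 Exact Feasibility and Piecewise Affine Policies

The constraint tolerance can be removed under strict feasibility. Suppose that, for some first-stage decision, every scenario has a strictly feasible response, as in [25]. By compactness of $\Xi$, finitely many responses then provide a uniform margin.

**Corollary 1.** *Let Assumption 1 hold. Suppose we are given $K_0$ and $\delta\in(0,1]$ such that some menu of $K_0$ responses contains, for each $\xi\in\Xi$, a response with $g_j\le-\delta$ for all $j\in[m]$. Then a feasible menu of cost at most $z_K+\epsilon$ can be computed within the bounds of either theorem, with $(K,\epsilon)$ replaced by $(KK_0,\delta\epsilon/4)$. Theorem 1 yields it as a polyhedral policy.*

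**Remark 2.** The theorems also apply to piecewise affine policies. Consider a problem in which the coefficients of $y$ are certain, and list all constraints involving $y$ among the $g_j$. Substituting $y=Y\xi+y^0$ gives functions that are biaffine in $(x,Y,y^0)$ and $\xi$. Let $\mathcal Z$ require the bounds of Assumption 1 throughout $\Xi$; by (3), this is a linear condition with auxiliary variables. Theorem 1 then returns a piecewise affine policy within $\epsilon$, in cost and feasibility, of the best policy with $K$ affine pieces from $\mathcal Z$. The regions of that benchmark are arbitrary.

## 4 Stronger Guarantees for Right-Hand-Side Uncertainty

In this section, the constraints have the form $h_j(\xi)\le a_j(x,y)$. We use neither Assumption 1 nor strict feasibility.

### 4.1 Covering Problems

We call (1) a *covering problem* if:

- $\mathcal Z$ is a polyhedral cone;
- the cost $g_0(x,y)$ is linear, certain, and nonnegative on $\mathcal Z$;
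- $g_j=h_j(\xi)-a_j(x,y)$, where $a_j$ is linear and $h_j$ is affine and nonnegative on $\Xi$.

The coefficients of $a_j$ may have either sign. The class includes the standard two-stage demand covering model [5] and the project management problem in [25].

A response with $a_j<0$ serves no scenario, so we add the inequalities $a_j\ge0$ to $\mathcal Z$. We then delete rows with $h_j\equiv0$ on $\Xi$ and scale the others so that $\max_\Xi h_j=1$.

Fix a positive integer $N$. An *event* is a pair $e=(j,\beta)$ with $j\in[m]$ and $\beta\in\{1/N,2/N,\dots,1\}$. It *occurs* at $\xi$ if $h_j(\xi)\ge\beta-1/N$. A sequence of events is *consistent* if all of them occur at a common $\xi\in\Xi$, which a linear program can check. Introduce $y_S$ for each consistent sequence $S$ of length less than $T$. Writing $e_i=(j_i,\beta_i)$, consider

$$
\begin{aligned}
\min_{x,\,(y_S),\,z}\quad&z\\
\text{s.t.}\quad&(x,y_S)\in\mathcal Z,\quad g_0(x,y_S)\le z&&\forall S,\\
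&\frac1T\sum_{i=1}^T\frac{a_{j_i}\bigl(x,y_{(e_1,\dots,e_{i-1})}\bigr)}{\beta_i}\ge1&&\forall\text{ consistent }(e_1,\dots,e_T).
\end{aligned}\tag{5}
$$

**Theorem 3.** *For a covering problem, every feasible solution of (5) defines a feasible polyhedral policy of cost at most $z$. The policy has at most $(m+1)^T$ regions and splits only on the values $h_j(\xi)$. The optimal value of (5) is at most*

$$K^{1/T}\,(1+K/N)\,z_K.$$

*In particular, a feasible policy of cost at most $(1+\epsilon)z_K$, with $(m+1)^{O(\epsilon^{-1}\log K)}$ regions, can be computed in time $(mK/\epsilon)^{O(\epsilon^{-1}\log K)}L^{O(1)}$.*

When $h(\xi)=\xi$, the policy is a decision tree with coordinate splits.

### 4.2 Integer Recourse

The preceding results average responses, which is not possible with integer recourse. A different argument applies when there is no first stage.

Let $\mathcal Z$ be an arbitrary set $\mathcal Y\subseteq\{0,\dots,H\}^\ell$, with $H$ given in binary. Let $g_0(y,\xi)$ be biaffine, and let $g_j=h_j(\xi)-a_j(y)$, where $a_j$ is affine with integer coefficients. By adding an integer to both sides and enlarging $H$, we may assume $0\le h_j\le H$ on $\Xi$.

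For $u\in\mathbb Z^m$, let $\mathcal Y(u)=\{y\in\mathcal Y:a(y)\ge u\}$. A *nominal oracle* takes $u$ and $\xi\in\Xi$, and either minimizes $g_0(\cdot,\xi)$ over $\mathcal Y(u)$ or reports that this set is empty.

Fix a target cost $z$. The procedure $\mathrm{Peel}(R,t)$ tries to serve a region $R\subseteq\Xi$ at cost at most $z$.

1. If $R=\emptyset$, succeed. Otherwise, if $t=0$, fail.
2. For $j=1,\dots,m$, use bisection to find $u_j\in\{0,\dots,H\}$ such that
   - $\mathrm{Peel}(R\cap\{h_j>u_j\},t-1)$ succeeds, and
   - either $u_j=0$ or $\mathrm{Peel}(R\cap\{h_j>u_j-1\},t-1)$ fails.

   Keep the policy from the successful call, and replace $R$ by $R\cap\{h_j\le u_j\}$.
3. Succeed if the remaining region $R$ is empty or
$$v(R,u):=\max_{\xi\in\operatorname{cl}R}\ \min_{y\in\mathcal Y(u)}g_0(y,\xi)\le z.\tag{6}$$
Otherwise, fail.

The bisection is well defined because the call with threshold $H$ has an empty region. It does not require success to be monotone in the threshold.

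**Theorem 4.** *In this setting, a feasible polyhedral policy of cost at most $z_K$, with at most $(n+1)(m+1)^{K-1}$ regions, can be computed with $L^{O(K)}$ operations and calls to the nominal oracle.*

The idea is that once $h_j(\xi)$ exceeds the smallest value of $a_j$ in the benchmark menu, one benchmark response is ruled out. If no demand exceeds its smallest value, all benchmark responses are feasible and only objective uncertainty remains.

## 5 Limits of Approximation

Our policies have polynomially many responses for fixed $K$ and $\epsilon$. This number cannot be replaced by a function of $K$ and $\epsilon$ alone.

**Theorem 5.** *For all fixed integers $K'\ge K\ge2$ and every fixed $\epsilon<1/12$, it is NP-hard to compute a $(K,\epsilon)$-solution with at most $K'$ responses. This holds under Assumption 1, with right-hand-side uncertainty only and no first stage.*

The second bound uses the gap exponential time hypothesis, Gap-ETH [9, 21], in the following form. There are constants $\alpha,\delta\in(0,1/2]$ such that no algorithm running in time $O(2^{\alpha M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $2\delta M$ clauses.

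**Theorem 6.** *Under Gap-ETH, there is $\gamma>0$ with the following property. For all fixed $\epsilon\le\gamma$ and $K\ge\epsilon^{-2}$, no algorithm running in time $O(L^{\gamma\epsilon^{-1}\log_2K})$ computes either of the following:*

*(i) the cost bound of a $(K,\epsilon)$-solution, for problems satisfying Assumption 1;*

*(ii) a cost bound $\hat z\le(1+\epsilon)z_K$ of some feasible menu, for covering problems.*

In this range, the exponent in Theorem 3 therefore has optimal order in both $K$ and $\epsilon$. The exponent for computing the cost bound in Theorem 2 has optimal order in $K$, and is within a factor $O(1/\epsilon)$ of the lower bound.

## 6 Conclusion

Finding the best $K$ responses is NP-hard, but doing nearly as well with a larger menu takes polynomial time for fixed $K$ and accuracy. With continuous recourse, one linear program chooses both the partition and the responses, in any dimension. With right-hand-side uncertainty, the guarantee becomes multiplicative for covering problems and exact for integer recourse without a first stage. These are worst-case complexity results. The programs are large for small $\epsilon$, and we have not tested them numerically.

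Three questions remain open. The first is whether the exponent $\epsilon^{-2}\log K$ in Theorem 2 can be lowered to $\epsilon^{-1}\log K$. The second is whether, for fixed $K$, the exponent in Theorem 1 must depend on $\epsilon$ at all. The third concerns integer recourse with an uncertain recourse matrix, as in capital budgeting, which none of our algorithms covers.

## Appendix A. Mathematical Proofs

We use the minimax theorem [27] in the following form. If $\psi(u,v)$ is continuous on a product of compact convex sets, convex in $u$ and concave in $v$, then $\min_u\max_v\psi=\max_v\min_u\psi$.

**Proof of Lemma 1.** On $\Delta_K\times\Xi$, define

$$\psi(\lambda,\xi):=F(\xi)-\sum_{k=1}^K(1-\lambda_k)\,d_k(\xi).$$

This function is affine in $\lambda$. It is concave in $\xi$, because $F$ is concave, each $d_k$ is convex, and $1-\lambda_k\ge0$.

Given $\xi$, choose $k$ with $d_k(\xi)=0$ and let $\lambda$ be the $k$th unit vector. Then $\psi(\lambda,\xi)=F(\xi)-D(\xi)\le0$. Hence $\max_\xi\min_\lambda\psi\le0$. By the minimax theorem, a single $\lambda$ satisfies $\psi(\lambda,\xi)\le0$ for all $\xi$, which is the claim. ∎

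**Proof of Theorem 1.** (i) If the procedure of Definition 2 failed at $\xi$, it would produce a sequence $(j_1,\dots,j_T)$ whose $T$ terms in (2) all exceed $\epsilon$. This contradicts feasibility, so the procedure stops at some $S$. The selected response satisfies $g_0\le z+\epsilon$ and $g_j\le\epsilon$ for $j\in[m]$.

The scenarios that stop at $S$ are described by finitely many strict and weak linear inequalities. If this set is nonempty, its closure is a polytope, which $y_S$ still serves by continuity. There are at most $\sum_{i<T}(m+1)^i\le(m+1)^T$ such sets.

(ii) Let $(x,y^1,\dots,y^K)$ be any feasible menu, and let $z\in[0,1]$ be its worst-case cost. With these values of $x$ and $z$, define

$$d_k(\xi):=\max\Bigl\{0,\ \max_{j\in J}G_j(y^k,\xi)\Bigr\}.$$

Each $d_k$ is continuous and convex, with values in $[0,1]$. Every $\xi$ is served by some $y^k$, so $\min_kd_k(\xi)=0$. It follows that $0\le D\le K-1$.

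For $S=(j_1,\dots,j_s)$, write

$$F_S(\xi):=\sum_{i=1}^sG_{j_i}\bigl(y_{(j_1,\dots,j_{i-1})},\xi\bigr).$$

This function is affine and involves only responses at proper prefixes of $S$. We choose the responses by induction on the length of $S$ so that $F_S\le D$ always holds. For the empty sequence, $F_S=0\le D$.

Suppose $s<T$ and $F_S\le D$. Take $\lambda$ from Lemma 1 with $F=F_S$, and set $y_S:=\sum_k\lambda_ky^k$. Then $(x,y_S)\in\mathcal Z$ by convexity. For every $j\in J$,

$$F_{(S,j)}=F_S+\sum_k\lambda_kG_j(y^k,\cdot)\le F_S+\sum_k\lambda_kd_k\le D.$$

This completes the induction. For sequences of length $T$, we obtain $F_S\le K-1\le\epsilon T$. Hence $(x,(y_S),z)$ is feasible for (2). Taking the infimum over menus proves (ii).

By (3), program (2) has size $(m+1)^{O(T)}L^{O(1)}$. It is feasible and bounded, so an optimal solution can be found in time polynomial in this size. ∎

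**Proof of Theorem 2.** (i) Fix $\xi\in\Xi$ and a distribution $p$ on $J$. Draw $j_1,\dots,j_{2t}$ independently from $p$ and take expectations in (4). Since $j_i$ is independent of the other draws,

$$\mathbb E_S\sum_{j\in J}p_j\,G_j(y_S,\xi)\le\epsilon/2,$$

where $S$ consists of $2t-1$ independent draws from $p$. So for every $p$, some $S$ satisfies $\sum_jp_jG_j(y_S,\xi)\le\epsilon/2$. By the minimax theorem, there is a distribution $\nu$ on multisets such that

$$\mathbb E_{S\sim\nu}\,G_j(y_S,\xi)\le\epsilon/2\qquad\forall j\in J.$$

Let $\bar y$ be the average of $y_S$ over $r$ independent draws from $\nu$. Each $G_j$ is affine in $y$ and takes values in $[-1,1]$. Hoeffding's inequality therefore gives

$$\Pr\bigl[G_j(\bar y,\xi)>\epsilon\bigr]\le e^{-r\epsilon^2/8}<\frac1{m+1}.$$

By a union bound, some such average satisfies $G_j(\bar y,\xi)\le\epsilon$ for all $j\in J$. Also $(x,\bar y)\in\mathcal Z$ by convexity.

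(ii) Fix a feasible menu $(x,y^1,\dots,y^K)$ with worst-case cost $z$. We seek responses $y_S\in\operatorname{conv}\{y^1,\dots,y^K\}$ that satisfy (4). It suffices to impose (4) at the vertices of $\Xi$, which leaves finitely many affine constraints, indexed by pairs $(U,\xi)$. By the minimax theorem, it is enough to prove the following. For every distribution $\mu$ on these pairs, some choice of $(y_S)$ makes the expected left side of (4) at most $\epsilon/2$.

Draw $(U,\xi)$ from $\mu$, and let $(j_1,\dots,j_{2t})$ be a uniformly random ordering of $U$. Put

$$\bar\xi:=\mathbb E[\xi\mid j_1,\dots,j_t]\in\Xi.$$

Choose an index $\kappa=\kappa(j_1,\dots,j_t)$ such that $G_j(y^\kappa,\bar\xi)\le0$ for all $j\in J$. On sequences of probability zero, choose $\kappa$ arbitrarily. Define $y_S$ as the average of $y^{\kappa(s_1,\dots,s_t)}$ over all orderings $(s_1,\dots,s_{2t-1})$ of $S$.

The expected left side of (4) equals $\mathbb E\,G_{j_{2t}}(y_{U-j_{2t}},\xi)$. Given $(U,\xi,j_{2t})$, the first $2t-1$ indices form a uniform ordering of $U-j_{2t}$. This expectation therefore equals

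$$\mathbb E\,G_{j_{2t}}(y^\kappa,\xi)=\frac1t\,\mathbb E\sum_{i=1}^tG_{j_{t+i}}(y^\kappa,\xi),\tag{7}$$

where the equality in (7) holds because permuting the last $t$ indices changes neither $\kappa$ nor the joint distribution.

For $i\le t$, both $j_i$ and $\kappa$ are determined by $(j_1,\dots,j_t)$. Since $G_j$ is affine in $\xi$,

$$\mathbb E\,G_{j_i}(y^\kappa,\xi)=\mathbb E\,G_{j_i}(y^\kappa,\bar\xi)\le0.$$

Let $w_{ik}:=G_{j_{t+i}}(y^k,\xi)-G_{j_i}(y^k,\xi)\in[-2,2]$. Then (7) is at most

$$\frac1t\,\mathbb E\sum_{i=1}^tw_{i\kappa}\le\frac1t\,\mathbb E\max_{k\in[K]}\sum_{i=1}^tw_{ik}.$$

Exchanging $j_i$ and $j_{t+i}$ preserves the joint distribution and negates $w_{ik}$ for every $k$. We may therefore multiply $w_{ik}$ by independent uniform signs $\sigma_i$ without changing the last expectation.

Massart's lemma [26, Lemma 26.8] states that $K$ vectors $w_k$ of Euclidean norm at most $\rho$ satisfy $\mathbb E_\sigma\max_k\langle\sigma,w_k\rangle\le\rho\sqrt{2\ln K}$. With $\rho=2\sqrt t$, it bounds (7) by $\sqrt{8\ln K/t}\le\epsilon/2$. This proves (ii).

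Program (4) has at most $(m+1)^{2t}$ responses and at most $(m+1)^{2t}$ robust constraints. There are at most $(m+1)^{2tr}$ averages. The running times follow. ∎

**Proof of Corollary 1.** Let $\tau=\epsilon/2$, and replace each $g_j$ with $j\in[m]$ by $\tilde g_j=(g_j+\tau\delta)/2$. Assumption 1 still holds.

Let $(\bar x,\bar y^1,\dots,\bar y^{K_0})$ be the menu with margin $\delta$, and let $(x,y^1,\dots,y^K)$ be a feasible menu of cost $z$. The points

$$(1-\tau)(x,y^k)+\tau(\bar x,\bar y^l),\qquad k\in[K],\ l\in[K_0],$$

share a first-stage decision and so form a menu. For each $\xi$, one of them has $g_0\le z+\tau$ and $g_j\le-\tau\delta$ for all $j\in[m]$. The modified problem thus has $KK_0$-adaptable value at most $z_K+\tau$.

Apply either theorem to it with accuracy $\tau\delta/2=\delta\epsilon/4$. The inequality $\tilde g_j\le\tau\delta/2$ is equivalent to $g_j\le0$, so the resulting menu is feasible. Its cost is at most $z_K+\tau+\tau\delta/2\le z_K+\epsilon$. ∎

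**Proof of Theorem 3.** *The policy.* Take a feasible solution of (5). Given $\xi$, start with the empty sequence $S$. If $h(\xi)\le a(x,y_S)$, select $y_S$. Otherwise, let $j$ be the first violated row, so that $0\le a_j(x,y_S)<h_j(\xi)\le1$. Let $\beta$ be the smallest grid value strictly greater than $a_j(x,y_S)$. Then

$$\beta-1/N\le a_j(x,y_S)<h_j(\xi),$$

so $(j,\beta)$ occurs at $\xi$. Append this event to $S$ and repeat.

After $T$ such moves, we would have a consistent sequence whose ratios in (5) are all less than $1$, which is impossible. So a feasible response of cost at most $z$ is selected. Since $\beta$ depends only on $S$ and $j$, each node has at most $m$ children. There are thus at most $(m+1)^T$ regions, each defined by thresholds on the $h_j$, and we take their closures.

*The value.* Take a feasible menu $(x,y^1,\dots,y^K)$ of cost $z$. Replacing unused responses by copies of used ones, we may assume that $g_0(x,y^k)\le z$ for all $k$.

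The sum $\sum_l(x,y^l)$ lies in the cone $\mathcal Z$ and costs at most $Kz$. It also has $a_j\ge1$ for every $j$, because all $a_j(x,y^l)$ are nonnegative and one response serves a maximizer of $h_j$. Define

$$(\tilde x,\tilde y^k):=(x,y^k)+\frac1N\sum_l(x,y^l).$$

These points cost at most $(1+K/N)z$. If $y^k$ serves $\xi$, then $a_j(\tilde x,\tilde y^k)\ge h_j(\xi)+1/N\ge\beta$ for every event $(j,\beta)$ that occurs at $\xi$. Hence, for every consistent $S$, the set

$$I_S:=\{k\in[K]: a_j(\tilde x,\tilde y^k)\ge\beta\text{ for all }(j,\beta)\text{ in }S\}$$

is nonempty. Set

$$(\hat x,y_S):=\frac{K^{1/T}}{|I_S|}\sum_{k\in I_S}(\tilde x,\tilde y^k)\in\mathcal Z.$$

The first component $\hat x=K^{1/T}\tilde x$ does not depend on $S$, and the cost is at most $K^{1/T}(1+K/N)z$.

Consider a consistent sequence of length $T$, with prefixes $S_0,\dots,S_T$. Since $a_j\ge0$ on $\mathcal Z$,

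$$\frac{a_{j_i}(\hat x,y_{S_{i-1}})}{\beta_i}\ge K^{1/T}\,\frac{|I_{S_i}|}{|I_{S_{i-1}}|}\qquad\forall i\in[T].$$

As $|I_{S_0}|=K$, the product of the right sides is $|I_{S_T}|\ge1$. Their arithmetic mean is therefore at least $1$, and (5) holds. Taking the infimum over menus gives the bound on the value.

Finally, choose $T=\lceil\ln K/\ln(1+\epsilon/3)\rceil$ and $N=\lceil3K/\epsilon\rceil$. The factor is then at most $(1+\epsilon/3)^2\le1+\epsilon$. The program can be built and solved in time $(mN)^{O(T)}L^{O(1)}$. ∎

**Proof of Theorem 4.** *Computing Step 3.* If $\mathcal Y(u)=\emptyset$, then $v(R,u)=+\infty$. Otherwise,

$$v(R,u)=\max\{w:\ \xi\in\operatorname{cl}R,\ \ w\le g_0(y,\xi)\ \ \forall y\in\mathcal Y(u)\}.$$

The region $R$ is defined by $\Xi$ and integer bounds on the $h_j$. Its emptiness can be tested by linear programming. If it is nonempty, its closure is obtained by making the strict inequalities weak.

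This linear program has $n+1$ variables and rows of polynomial encoding length, and the nominal oracle separates over it. For such a program, the ellipsoid method finds the optimal value and a basic optimal dual solution supported on generated rows, in oracle-polynomial time [13, Theorem 6.4.9 and Lemma 6.5.15]. This is the approach used for objective uncertainty in [7].

The dual solution identifies at most $n+1$ responses in $\mathcal Y(u)$ whose smallest cost is at most $v(R,u)$ throughout $\operatorname{cl}R$. All of them are feasible there, since $h(\xi)\le u\le a(y)$. Assigning each scenario to the cheapest one, with ties broken by index, gives at most $n+1$ polyhedral regions.

By induction on $t$, a successful call therefore returns a feasible policy on its region. Its cost is bounded by the largest value (6) among the calls that were kept, and it has at most $(n+1)(1+m+\dots+m^{t-1})$ regions. Each call makes $O(m\log(H+1))$ recursive calls, so $\mathrm{Peel}(\Xi,K)$ takes $L^{O(K)}$ operations and oracle calls.

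*Success.* We claim that $\mathrm{Peel}(R,t)$ succeeds whenever at most $t$ responses serve all of $R$ feasibly at cost at most $z$. This is clear if $R$ is empty, which includes the case $t=0$.

Otherwise, discard the responses that serve no point of $R$, and let $a_j^*=\min_ka_j(y^k)$ over the rest. This is a nonnegative integer. If $\beta\ge a_j^*$, a response attaining this minimum is infeasible wherever $h_j>\beta$. Every subset of $R\cap\{h_j>\beta\}$ is then served by at most $t-1$ responses. By induction, each call in Step 2 with threshold $\beta\ge a_j^*$ succeeds.

Since either $u_j=0$ or the call at $u_j-1$ fails, we get $u_j\le a_j^*$ for every $j$. All the remaining responses thus lie in $\mathcal Y(u)$. Their smallest cost is at most $z$ on the final region, and by continuity on its closure. Step 3 succeeds, which proves the claim.

Because $\mathcal Y$ is finite, $z_K$ is attained. Hence $\mathrm{Peel}(\Xi,K)$ succeeds for every $z\ge z_K$.

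*Choosing the target.* Let $\mathcal V$ be the set of all possible finite values $v(R,u)$. Its elements are rationals of polynomial encoding length. So there is a computable $P=L^{O(1)}$ such that they lie in $(-2^P,2^P)$ and any two differ by more than $2^{-P}$. We also take $2^P$ larger than every possible cost. The procedure then fails at $z=-2^P$ and succeeds at $z=2^P$.

With $O(P)$ bisection steps, we find $z^-<z^+\le z^-+2^{-P}$ with failure at $z^-$ and success at $z^+$. Success depends on $z$ only through comparisons with elements of $\mathcal V$. So $(z^-,z^+]$ contains exactly one element $v\in\mathcal V$, and the procedure fails for all $z\in[z^-,v)$. This implies $z_K\ge v$. The policy returned at $z^+$ has cost at most $v\le z_K$. ∎

**Proof of Theorem 5.** Dinur, Regev and Smyth [10] proved that, for every constant $K'$, it is NP-hard to color a 2-colorable 3-uniform hypergraph with $K'$ colors so that no edge is monochromatic.

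Given such a hypergraph $(V,E)$, let $\Xi$ be the probability simplex in $\mathbb R^V$. A response is a pair $(y,w)\in[0,1]^V\times[0,1]$ with $3w\ge\sum_{v\in e}y_v$ for all $e\in E$. Let $g_0=w$ and $g_v=\xi_v-y_v$ for $v\in V$. Assumption 1 holds.

Take a proper 2-coloring. For each color, form a response with $y_v=1$ on that color, $y_v=1/2$ on the other, and $w=5/6$. Both responses are admissible because no edge is monochromatic. Every $\xi\in\Xi$ has at most one coordinate above $1/2$, so one of them is feasible at $\xi$. Hence $z_K\le5/6$.

Now take a $(K,\epsilon)$-solution with at most $K'$ responses. Color each $v$ by a response that serves the $v$th unit vector, so that $y_v\ge1-\epsilon$. If an edge were monochromatic, the corresponding response would have

$$w\ge1-\epsilon>5/6+\epsilon\ge\hat z,$$

a contradiction. We have thus found a proper coloring with at most $K'$ colors. ∎

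**Proof of Theorem 6.** Let $\alpha$ and $\delta$ be the constants of Gap-ETH, and set

$$\gamma=\frac{\alpha\delta^2}{384},\qquad q=\Bigl\lfloor\frac{\delta^2}{12\epsilon}\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac{\log_2K}2\Bigr\rfloor,\qquad T=qs.$$

For $\epsilon\le\gamma$ and $K\ge\epsilon^{-2}$, both $q$ and $s$ are positive, and

$$q\,2^s\le K,\qquad T\ge\frac{\delta^2\log_2K}{96\,\epsilon}.\tag{8}$$

*The instance.* Take a formula with $n$ variables and $M\ge T$ clauses. Duplicate fewer than $T$ clauses so that their number $M'<2M$ is divisible by $T$. In the unsatisfiable case, every assignment then violates at least $\delta M'$ clauses. Split the clauses into $T$ equal blocks.

Let $\Xi=[0,1]^n$, and give the literals the values $\xi_v$ and $1-\xi_v$. Let $\phi_i(\xi)\in[0,1]$ be the average, over the clauses of block $i$, of the largest literal value in the clause. This function is the maximum of at most $3^{M'/T}$ affine functions with values in $[0,1]$, one for each choice of a literal per clause.

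The instance has no first stage. Its responses are $y\in[0,1]^T$, its cost is $\frac1T\sum_iy_i$, and its constraints are $y_i\ge\phi_i(\xi)$, written out as linear inequalities. It satisfies Assumption 1. Replacing $[0,1]^T$ by $\mathbb R_+^T$ gives a covering problem, to which the same analysis applies.

*Satisfiable formulas.* At a satisfying assignment, $\phi_i=1$ for all $i$. Every cost bound at tolerance $\epsilon$ is therefore at least $1-\epsilon$, and every cost bound at tolerance $0$ is at least $1$.

*Unsatisfiable formulas.* The convex function $\frac1T\sum_i\phi_i$ is at most $1-\delta$ at the vertices of $\Xi$, and hence on all of $\Xi$. Arrange the blocks in $q$ groups of size $s$. For each $\xi$, some group has average at most $1-\delta$. Since $0\le\phi_i\le1$, at least $\delta s/2$ blocks in that group satisfy $\phi_i(\xi)\le1-\delta/2$.

For every subset $A$ of a group with $|A|\ge\delta s/2$, prepare the response $y=\mathbf 1-\frac\delta2\mathbf 1_A$, where $\mathbf 1_A$ is the indicator vector of $A$. These responses form a feasible menu of size at most $q2^s\le K$. Therefore

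$$z_K\le1-\frac{\delta^2}{4q}\le1-3\epsilon.$$

Both $z_K+\epsilon$ and $(1+\epsilon)z_K$ are then at most $1-2\epsilon$. A cost bound as in (i) or (ii) thus distinguishes the two cases.

*Running time.* For large $M$, the encoding length $L$ and the construction time are at most $3^{M'/T}M^{O(1)}\le2^{4M/T}$. By (8), we have $4/T\le\alpha$ and

$$L^{\gamma\epsilon^{-1}\log_2K}\le2^{384\gamma M/\delta^2}=2^{\alpha M}.$$

An algorithm with the stated running time would therefore contradict Gap-ETH. ∎
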